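# Nonparametric active learning under local smoothness with false answers and a contaminated pool

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known minimax rates of nonparametric active learning suppose that the pool follows a smooth model exactly and that the oracle is truthful. We drop both requirements and determine the minimax excess risk up to logarithmic factors. We assume the local smoothness condition of Chaudhuri and Dasgupta, with exponent $1/s\le 1$, and Tsybakov's noise condition, with exponent $\beta\le s$ and a large enough constant. The distribution of the pool is contaminated before the pool is drawn. The oracle may lie adaptively, but it sees only the points submitted to it.

Three kinds of corruption have three different prices. With a large pool, $m$ false answers out of $n$ cost $(m/n)^{(1+s)/(1+s-\beta)}$, whereas they cost a passive learner $m/n$. Inserting a fraction $\nu$ of arbitrary points costs $\nu$, independently of the dimension. Deleting a fraction $\kappa$ of the distribution costs $\kappa$ in a fixed Euclidean space, but $\kappa^{\min\{1,(1+\beta)/s\}}$ when the dimension is unrestricted. One algorithm attains these rates without knowing the marginal distribution or any smoothness, noise or corruption parameter. It does not run in polynomial time.

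## 1 Introduction

An active learner receives a pool of $w$ unlabeled points and chooses at most $n$ of them to submit to an oracle. In nonparametric classification it saves labels by a simple policy. It settles each easy region with a few requests, leaves that region, and spends the remaining budget where the regression function is close to $1/2$.

Ndjia Njike and Siebert [1] ask how weak the assumptions behind this policy can be. They measure smoothness by the probability of balls, which removes the need for a density bounded from below. With an algorithm designed to adapt to the smoothness and noise exponents, they state the rate $n^{-(1+\beta)/(2+s-\beta)}$. In their notation $s=d/\alpha$.

The policy still trusts the data in two ways. It trusts the few answers on which a region is dismissed, and it trusts the pool to show which points are neighbors. An oracle can concentrate its lies on the first. In high dimension, a few inserted points can defeat the second by becoming the nearest neighbors of almost everything. It is therefore unclear whether the gain of active learning survives a small departure from the model.

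We show that it does, and we find the cost of each departure. Suppose that $m$ answers are false, that a fraction $\nu$ of the pool is inserted, and that a fraction $\kappa$ of the distribution is deleted, in the sense of Section 4. For $s\ge1$, $0\le\beta\le s$ and a large enough margin constant, the minimax excess risk over all separable metric spaces is, up to logarithmic factors,

$$
\underbrace{n^{-\frac{1+\beta}{2+s-\beta}}+w^{-\frac{1+\beta}{2+s}}+\Big(\frac mn\Big)^{\frac{1+s}{1+s-\beta}}+\frac mw}_{\Phi(n,w,m)}\;+\;\nu\;+\;\kappa^{\min\{1,\frac{1+\beta}{s}\}}. \tag{1}
$$

Section 2 reviews the rates known without corruption, and Section 3 describes the closest work and our contributions. Sections 4 and 5 give the model and the assumptions. Section 6 presents the algorithm, called RALLS. Section 7 states the upper and lower bounds, and Section 8 concludes. The proofs are in Appendices A and B.

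## 2 Existing work in adaptive active learning

Castro and Nowak [4] established minimax rates for smooth decision boundaries under the noise condition of Mammen and Tsybakov [5]. For Hölder regression functions and nearly uniform marginals, Minsker [6] showed that active learning improves on the passive rates of Audibert and Tsybakov [7]. Locatelli, Carpentier and Kpotufe [8] obtained adaptation under weaker conditions, by aggregating runs that use different guesses of the smoothness.

Chaudhuri and Dasgupta [3] introduced smoothness relative to the marginal. They proved the passive rate $n^{-(1+\beta)/(2+s)}$ for nearest neighbors in general metric spaces. Their condition was brought to active learning in [2], and adaptation to its parameters is the subject of [1].

Kontorovich, Sabato and Urner [9] and Dasgupta and Freund [10] give active learners in metric spaces with data-dependent guarantees. The results in this section all concern a truthful oracle and an uncontaminated pool.

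## 3 Related work and new contributions

Chen, Du and Jamieson [11] study streaming active learning over a finite hypothesis class with corrupted labels. Their excess risk contains a term of the form $m/w$, and their label complexity depends on a disagreement coefficient. Balcan, Blum, Hanneke and Sharma [12] give an active learner that certifies individual predictions on a poisoned pool. Bressan et al. [13] use queries to locate the corrupted vertices of a graph. These papers do not treat rates under smoothness of the regression function.

Two results on passive learning are closer to our arguments.

Zhao and Wan [14] find the minimax rate of Lipschitz regression with corrupted responses, under a density bounded above and below. They observe that smoothness can repair an attack concentrated on a small region. Our `Median` step uses the same principle.

Ben-David, Bie, Kamath and Lechner [15] show that learnability of a class of distributions survives additive contamination but may not survive subtractive contamination. Their learner enumerates subsets of the sample. Their counterexample encodes the distribution in a light atom, which the adversary erases. We use both ideas.

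Our tests follow the minimum-distance method of Yatracos [16]. The final round-robin selection is the one analyzed in [17].

### 3.1 Contributions of this paper

We prove matching upper and lower bounds for (1). To our knowledge, these are the first minimax rates for active learning under smoothness and margin conditions with adversarial corruption. They have four consequences, each up to logarithmic factors.

1. **Interaction makes learning more robust.** A passive learner has $w=n$, so $m$ lies cost it $m/n$. If $\beta>0$ and the pool is large, an active learner pays a strictly higher power of $m/n$.
2. **Insertions have a price that does not depend on the dimension.** Each rate is preserved as long as $\nu$ is below it. This includes the passive rate of [3].
3. **Deletions can be polynomially more harmful than insertions.** This happens in high dimension exactly when $s>1+\beta$.
4. **Adaptation to all parameters is possible at once.** For $m=\nu=\kappa=0$ we recover the label and pool sizes stated in [1], without knowing the marginal or the constants in the assumptions.

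The main new device is an iteration that redraws a set of prototypes and edits a few of them. The statistical cost of one round is proportional to the number of edits needed, and that number shrinks with the current error.

## 4 Setting and definitions

### 4.1 Active learning setting

Let $(\mathcal X,\rho)$ be a separable metric space, and let $P$ be a distribution on $\mathcal X\times\{0,1\}$. We write $\mu=P_X$ for its marginal, $\eta$ for its regression function, and $\varphi=\eta-\frac12$. The Bayes classifier is $f^*=\mathbf 1\{\varphi\ge0\}$. The excess risk of a classifier $f$ is

$$
\mathcal E(f)=P(f(X)\ne Y)-P(f^*(X)\neq Y)=2\int_{\{f\ne f^*\}}|\varphi|\,d\mu .
$$

The pool consists of $w$ independent pairs $(X_i,Y_i)$ drawn from a distribution $\tilde P$, which may differ from $P$. The learner sees the $X_i$, sequentially requests the labels of at most $n\le w$ distinct indices, and returns a classifier. Its risk is always measured under $P$.

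### 4.2 Definitions

Open and closed balls are denoted by $B(x,r)$ and $\bar B(x,r)$.

**Definition 4.1 (Local smoothness [3]).** Let $s,L\ge1$. We say that $P$ is $(s,L)$-smooth if, for all $x,x'\in\operatorname{supp}\mu$,

$$
|\eta(x)-\eta(x')|\le L\,\mu\big(B(x,\rho(x,x'))\big)^{1/s}. \tag{S}
$$

**Definition 4.2 (Margin noise [5]).** Let $\beta\ge0$ and $C\ge1$. We say that $P$ satisfies the $(\beta,C)$-margin condition if

$$
\mu(|\varphi|\le t)\le Ct^\beta\qquad\text{for all }t>0. \tag{M}
$$

**Definition 4.3 (Contaminated pool).** Let $\nu,\kappa\in[0,\frac12]$. We say that $\tilde P$ is a $(\nu,\kappa)$-contamination of $P$ if there are distributions $P'$ and $Q$ such that

$$
\tilde P=(1-\nu)P'+\nu Q,\qquad (1-\kappa)P'\le P .
$$

A pool point is *genuine* if it is drawn from $P'$, and *inserted* if it is drawn from $Q$. The learner is not told which.

The case $\kappa=0$ is Huber's model [18]. Every distribution within total variation $\nu$ of $P$ is a $(\nu,\nu)$-contamination of $P$.

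**Definition 4.4 (Lying oracle).** An oracle is $m$-lying if its answer differs from the requested label $Y_i$ on at most $m$ requests. It may know $P$, $P'$, $Q$ and the algorithm. Each answer may depend on private randomness and on all pairs requested so far, including the current one. It may not otherwise depend on the pool.

## 5 Assumptions

### 5.1 First assumption

**Assumption 1.** The distribution $P$ satisfies (S) and (M), with $s\ge1$ and $0\le\beta\le s$.

With $s=d/\alpha$, these are the assumptions of [1], including the restriction $\alpha\beta\le d$. We do not tie $s$ to the ambient dimension. The assumption thus also covers data of low intrinsic dimension in a large space.

### 5.2 Second assumption

**Assumption 2.** The pool is drawn from a $(\nu,\kappa)$-contamination of $P$, and the oracle is $m$-lying, with $0\le m\le n$.

The next example shows that contamination is relevant even without an adversary.

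**Example 5.1 (Gaussian design).** Let $X\sim\mathcal N(0,I_d)$ with $d\ge2$, and let $\eta(x)=1/(1+e^{-x_1})$. Take $x=(0,y,0,\dots)$ and $x'=(1,y,0,\dots)$. As $y\to\infty$, the left side of (S) stays constant and the right side tends to zero. Hence (S) fails for every $s$ and $L$. Conditioned on a large ball, this distribution satisfies Assumption 1 with $s=d$, $\beta=1$ and constants depending on the ball. The original distribution is a small Huber contamination of the conditioned one.

The following example shows why a vote among neighbors is not enough. It is an adversarial form of the hub phenomenon [19].

**Example 5.2 (An inserted hub).** Let $\mu$ be uniform on the basis vectors of $\mathbb R^K$, with $K\gg w$, and let $\eta\equiv1$. Let $Q$ put all its mass on the origin, with label $0$. The origin is closer to each basis vector than any other basis vector is. Once the pool contains $k$ inserted points, the $k$-nearest-neighbor rule has excess risk at least $1-w/K$.

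## 6 The RALLS algorithm

### 6.1 Overall description

RALLS stands for Robust Active Learning under Local Smoothness. It runs a procedure `Descend` for each guess of the parameters, and then chooses among the results by a tournament.

`Descend` works through the levels $t=\frac12,\frac14,\dots$ At level $t$ it estimates $\varphi$ clipped to $[-t,t]$. It requests labels only where the previous estimate was small.

The estimate is improved by repeated calls to `Edit`. Each call draws new prototypes and gives them the values of the current estimate. Deleting the inserted prototypes and correcting the wrong values would yield an accurate nearest-neighbor rule. `Edit` uses labels to find a set of changes that is almost as good.

At the first levels, the remaining error has less mass than any neighborhood that (S) requires us to resolve. `Median` then removes it without using labels. This step is the reason that lies cost less than $m/n$.

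### 6.2 Notations

Let $\delta\in(0,\frac12)$ be the confidence parameter and let $n\ge32$. Set

$$
G=\lceil\log n\rceil,\qquad \ell=\lceil\log(n/\delta)\rceil^2,\qquad t_j=2^{-j}.
$$

Let $\mathcal G$ be the set of tuples $(s,\beta,L,J_0,J)$ such that

- $s,\beta\in\{i/G:0\le i\le G^2\}$, with $s\ge1$ and $\beta\le s$;
- $L,J\in\{1,\dots,G\}$ and $J_0\in\{0,\dots,J\}$.

Since $G\geq4$, we have $|\mathcal G|\le(G^2+1)^2G^2(G+1)\le\ell^4/2$. Within a run with parameters $s$ and $L$, we write

$$
I=\lceil s\rceil,\qquad p_\tau=(\tau/L)^s,\qquad M_\tau=\lceil 8\ell/p_\tau\rceil .
$$

*Fresh* points are pool points that the algorithm has not yet inspected. All ties are broken by a fixed rule.

### 6.3 RALLS algorithm

**Algorithm 1: RALLS.** *Input:* the unlabeled pool, $n$ and $\delta$.

1. Run `Descend` once for each tuple in $\mathcal G$. Allow each run $\lfloor w/\ell^4\rfloor$ fresh points and $n/\ell^4$ requests. A run that would exceed either allowance stops and returns the classifier $0$.
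2. Apply `Duel` to each pair of outputs.
3. Return an output $\hat f$ with the largest number of wins.

**Algorithm 2: `Descend`$(s,\beta,L,J_0,J)$.** Start from $g_0\equiv0$. For $j=1,\dots,J$, with $t=t_j$:

1. Set $U_j=\{x:|g_{j-1}(x)|<3t/2\}$ and $W_j=\lceil\ell^{-7}\min(w,nt^{-\beta})\rceil$.
2. Set $g=0$ on $U_j$, and $g=t\operatorname{sgn}(g_{j-1})$ elsewhere.
3. For $i=1,\dots,I$, replace $g$ by `Edit`$(g,U_j,t,\tau_i,W_j)$, where $\tau_i=8^{\,i-1-I}\,t/16$.
4. If $j\le J_0$, replace $g$ by `Median`$(g,t/16)$.
5. Set $g_j=g$.

Return $\mathbf 1\{g_J\ge0\}$.

### 6.4 Main subroutines

#### 6.4.1 `Edit`$(g,U,t,\tau,W)$

Take $M_\tau$ fresh points, called prototypes. Give each prototype $Z$ the value $g(Z)$.

A *pattern* $a$ selects some prototypes. For each of them, it either deletes the prototype or replaces its value by an element of $\tau\mathbb Z\cap[-t,t]$. Let $|a|$ be the number of selected prototypes. For $x\in U$, let $g_a(x)$ be the value of the nearest remaining prototype, or $0$ if none remains. For $x\notin U$, let $g_a(x)=g(x)$.

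Take $W$ further fresh points and request the labels of those in $U$. Let $y_i$ be the answer at $X_i$ minus $\frac12$. For two patterns $a$ and $b$, define

$$
T(a,b)=\frac1W\sum_{i:\ |g_a-g_b|(X_i)>6\tau}\operatorname{sgn}\big(g_a(X_i)-g_b(X_i)\big)\Big(\frac{g_a(X_i)+g_b(X_i)}2-y_i\Big)+\frac{\ell\,(|a|-|b|)}{W\tau}.
$$

The sum runs over these $W$ points, and only points of $U$ contribute. Return $g_{\hat a}$, where $\hat a$ minimizes $\max_bT(a,b)$ over $a$.

#### 6.4.2 `Median`$(g,\tau)$

Take $M_\tau$ fresh prototypes. Return the function that maps $x\in\mathcal X$ to a median of $g$ over the $\ell$ prototypes nearest to $x$.

#### 6.4.3 `Duel`$(f,f')$

Take $w_1=\lfloor w/\ell^8\rfloor$ fresh points. Request the labels of the first $n_1=\lfloor n/\ell^8\rfloor$ of them that lie in $\{f\ne f'\}$, or of all such points if there are fewer. The classifier that agrees with more answers wins.

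There are at most $\ell^4/2$ runs and $\ell^8/8$ duels. RALLS therefore always respects the label budget and the pool size.

## 7 Bounds on the excess risk of RALLS

### 7.1 Upper bound

Recall $\Phi=\Phi(n,w,m)$ from (1).

**Theorem 7.1.** Let $\mathcal X$ be a separable metric space, and suppose that Assumptions 1 and 2 hold. Let $32\le n\le w$ and $\delta\in(0,\frac12)$, and put

$$
\Gamma=\nu+\kappa^{\min\{1,(1+\beta)/s\}} .
$$

With probability at least $1-\delta$, the output of RALLS satisfies

$$
\mathcal E(\hat f)\le c\,\log^{c}(n/\delta)\,\Phi+c\,\Gamma\log(2+1/\Gamma).
$$

The constant $c$ depends only on $s,\beta,L,C$, and the last term is zero when $\Gamma=0$.

If $\mathcal X\subset\mathbb R^d$ with the Euclidean metric, the same bound also holds with $\Gamma=\nu+b_d\kappa$, where $b_d\ge1$ depends only on $d$.

In terms of label complexity, the excess risk is at most $\epsilon$, up to logarithmic factors, once $\Gamma\le\epsilon$ and

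$$
n\ge\epsilon^{-\frac{2+s-\beta}{1+\beta}}+m\,\epsilon^{-\frac{1+s-\beta}{1+s}},\qquad
w\ge\epsilon^{-\frac{2+s}{1+\beta}}+\frac m\epsilon .
$$

Taking $\delta=n^{-\log n}$ gives a bound of the same form on $\mathbb E\,\mathcal E(\hat f)$.

### 7.2 Minimax lower bounds

Let $\mathcal R$ be the infimum over learners of the supremum of $\mathbb E\,\mathcal E(\hat f)$ over all distributions, contaminations and oracles allowed by Assumptions 1 and 2. The learners may be randomized and may know all the parameters.

**Theorem 7.2.** Let $s\ge1$, $0\le\beta\le s$, $L\ge1$ and $C\ge5\cdot4^\beta$. There is $\gamma>0$, depending only on $s$ and $\beta$, such that the following hold for all $1\le n\le w$, $0\le m\le n$ and $\nu,\kappa\in[0,\frac12]$.

1. If $\mathcal X=\mathbb R^d$ with $d\ge1$, then $\mathcal R\ge\gamma\,(\Phi+\nu+\kappa)$.
2. If $\mathcal X=\mathbb R^d$ with $d\ge2n+1$, or if $\mathcal X$ is an infinite-dimensional separable Hilbert space, then
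$$\mathcal R\ge\gamma\,\big(\Phi+\nu+\kappa^{\min\{1,(1+\beta)/s\}}\big).$$
3. Let $s=d/\alpha$ with $0<\alpha\le1$ and $\alpha\beta\le1$. Then the bound in part 1 holds even when $\mu$ is required to be $\mathcal N(0,I_d)$. In this case $\gamma$ and the required lower bound on $C$ depend on $d$, $\alpha$ and $\beta$.

Parts 1 and 2 match the two forms of Theorem 7.1.

The exponent of $m/n$ can be read as follows. The region of margin $t$ can hold $t^{\beta-s}$ cells of mass $t^s$, so some cell receives only about $nt^{s-\beta}$ requests. Lying on a fraction $t$ of them hides the sign of that cell. This takes $nt^{1+s-\beta}$ lies and causes a loss of $t^{1+s}$.

For example, take $s=2$, $\beta=1$, $\nu=\kappa=0$ and $w\ge n^{4/3}$. Up to logarithms, RALLS keeps the uncorrupted rate $n^{-2/3}$ against $n^{5/9}$ lies. The same number of lies limits every passive learner to $n^{-4/9}$.

## 8 Conclusion

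Under local smoothness and a margin condition, the advantage of active learning survives false answers and contamination of the pool. Formula (1) gives the cost of each, and one algorithm attains it without prior knowledge, up to logarithmic factors.

Several questions remain. `Edit` searches exponentially many patterns, and we do not know whether a polynomial-time learner can tolerate insertions at a price independent of the dimension. We have not optimized the logarithms, nor found the exact price of deletions when $d$ grows more slowly than $n$. Our upper bound also does not cover an adversary that inspects the whole pool before acting.

## Appendix A. Proof of Theorem 7.1

### A.1 Preliminaries

Put $\xi=\nu+\kappa$ and $\zeta=e^{-\ell/8}$. The total variation distance between $\tilde P$ and $P$ is at most $\xi$. Genuine points lie in $\operatorname{supp}\mu$ almost surely, and we ignore the $\mu$-null complement of the support. Define

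$$
\varphi_t=\max(-t,\min(\varphi,t)),\qquad \operatorname{err}_t(g,\tau)=\mu(|g-\varphi_t|>\tau).
$$

For a binomial variable $V$ with mean $v$, and $u>0$, we use the Chernoff bounds

$$
\Pr(V\ge2v+u)\le e^{-u},\qquad \Pr(V\le v/2)\le e^{-v/8}. \tag{2}
$$

We also use the Besicovitch maximal inequality [20, Theorem 2.19]. It gives $b_d\geq1$ such that, for all finite Borel measures $\mu,\lambda$ on $\mathbb R^d$ and all $u>0$,

$$
\mu\Big(x:\ \sup_{r>0}\frac{\lambda(\bar B(x,r))}{\mu(\bar B(x,r))}>u\Big)\le \frac{b_d\,\lambda(\mathbb R^d)}u. \tag{3}
$$

By Definition 4.4, fresh pairs are independent of everything computed before they are inspected. The lemmas below are applied conditionally on that past. In Lemmas A.1–A.3 we assume that $P$ satisfies (S) with the values $s,L$ of the run, and that $0<\tau\le t\le\frac12$. We abbreviate $p=p_\tau$ and $M=M_\tau$, so that $M\le9\ell/p$.

Let $r(x)=\inf\{r\ge0:\mu(\bar B(x,r))\ge p\}$ and $N(x)=\bar B(x,r(x))$. The function $r$ is 1-Lipschitz, so the sets below are measurable. Call $x$ *depleted* if $P'_X(N(x))<p/2$, and let $\chi$ be the $\mu$-mass of the depleted points.

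**Lemma A.1.**

1. If $x,z\in\operatorname{supp}\mu$ and $z\in N(x)$, then $|\varphi_t(z)-\varphi_t(x)|\le\tau$.
2. If $\kappa\le p/2$, then $\chi=0$. If $\mathcal X\subset\mathbb R^d$, then $\chi\le2b_d\kappa$ for every $\kappa$.
3. Let $F$ be the set of $x$ for which $N(x)$ contains fewer than $\ell$ genuine points among $M$ fresh ones. With probability at least $1-\zeta$, we have $\mu(F)\le\zeta+\chi$.

*Proof.* By continuity of measure, $\mu(B(x,r(x)))\le p\le\mu(N(x))$. Part 1 follows from (S), since $Lp^{1/s}=\tau$ and clipping is 1-Lipschitz.

The measure $\lambda=\mu-(1-\kappa)P'_X$ is nonnegative and has mass $\kappa$. At a depleted point,

$$\lambda(N(x))>\mu(N(x))-p/2\ge\mu(N(x))/2\ge p/2 .$$

This is impossible if $\kappa\le p/2$. In $\mathbb R^d$ it puts $x$ in the set appearing in (3) with $u=\frac12$; when $r(x)=0$, let the radius decrease to zero. This proves part 2.

If $x$ is not depleted, a fresh point is genuine and in $N(x)$ with probability at least $p/4$. The expected count is thus at least $2\ell$, and (2) gives $\Pr(x\in F)\le\zeta^2$. Part 3 follows from Fubini's theorem and Markov's inequality. ∎

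### A.2 The subroutines `Edit` and `Median`

**Lemma A.2.** Let $g:\mathcal X\to[-t,t]$ and $q=\operatorname{err}_t(g,\tau)$. Suppose that $M(2+1/\tau)\le e^{\ell/4}$. With probability at least $1-3\zeta$, the output $g'$ of `Edit`$(g,U,t,\tau,W)$ satisfies

$$
\mu\big(x\in U:|g'-\varphi_t|>8\tau\big)\le\frac{12}{\tau}\Big(\xi+\zeta+\chi+\frac mW\Big)+\frac{144\,\ell^2}{Wp\tau^2}\,(q+\nu+p).
$$

*Proof.* **An accurate pattern.** Let $a^*$ be the pattern that deletes the inserted prototypes and corrects every genuine prototype $Z$ with $|g(Z)-\varphi_t(Z)|>\tau$. The corrected value is $\varphi_t(Z)$ rounded towards zero to a multiple of $\tau$. Write $g_*=g_{a^*}$.

Since $P'\le2P$, each prototype is selected by $a^*$ with probability at most $\nu+2q$. By (2) and Lemma A.1, with probability at least $1-2\zeta$,

$$
|a^*|\le2M(\nu+2q)+\ell,\qquad \mu(F)\le\zeta+\chi. \tag{4}
$$

Condition on prototypes, and on their origins, for which (4) holds. For $x\in U\setminus F$, the nearest genuine prototype lies in $N(x)$. Hence $|g_*(x)-\varphi_t(x)|\le2\tau$.

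**The mean of a test.** For a pattern $a$, let $D_a=\{|g_a-g_*|>6\tau\}$, which is a subset of $U$. Define

$$
h_a(x,Y)=\mathbf 1_{D_a}(x)\operatorname{sgn}\big(g_a(x)-g_*(x)\big)\Big(\frac{g_a(x)+g_*(x)}2-Y+\frac12\Big).
$$

Then $|h_a|\le\mathbf 1_{D_a}$. Let $x\in D_a\setminus F$, and suppose that $g_a(x)>g_*(x)$. We have $\varphi_t(x)\le g_*(x)+2\tau<g_a(x)\le t$, which implies $\varphi(x)\le\varphi_t(x)$. Therefore

$$
\frac{g_a(x)+g_*(x)}2-\varphi(x)\ge\big(g_*(x)+3\tau\big)-\big(g_*(x)+2\tau\big)=\tau .
$$

The case $g_a(x)<g_*(x)$ is symmetric. It follows that

$$
\mathbb E_{\tilde P}h_a\ge\tau\mu(D_a)-2(\zeta+\chi)-2\xi,\qquad \mathbb E_{\tilde P}h_a^2\le v_a:=\mu(D_a)+\xi .
$$

**Deviations.** Consider the average of $h_a$ over the $W$ fresh pairs, with their true labels. By Bernstein's inequality, with probability at least $1-e^{-u}$ it falls below its mean by at most

$$
\sqrt{\frac{2v_au}W}+\frac uW\le\frac{\tau v_a}2+\frac{2u}{W\tau}.
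$$

Take $u=\ell(|a|+1)/2$. There are at most $(M(2+1/\tau))^k\le e^{k\ell/4}$ patterns of size $k$. The bound thus holds for all patterns at once, except with probability $\sum_{k\ge0}e^{-\ell/2-k\ell/4}\le\zeta$.

The lies change each average by at most $m/W$. Adding the penalty, we obtain for every $a$

$$
T(a,a^*)\ge\frac\tau2\,\mu(D_a)-\omega,\qquad \omega=2(\zeta+\chi)+3\xi+\frac mW+\frac{\ell(|a^*|+1)}{W\tau}.
$$

**The selected pattern.** Since $T$ is antisymmetric, $\max_bT(a^*,b)\le\omega$. The definition of $\hat a$ then gives $T(\hat a,a^*)\le\omega$, so $\mu(D_{\hat a})\le4\omega/\tau$.

On $U\setminus(F\cup D_{\hat a})$ we have $|g'-\varphi_t|\le8\tau$. The mass in the statement is therefore at most $4\omega/\tau+\zeta+\chi$. Substituting (4) and $M\le9\ell/p$ completes the proof. ∎

**Lemma A.3.** Let $g:\mathcal X\to[-t,t]$, and suppose that $\xi+2\operatorname{err}_t(g,\tau)\le p/100$. With probability at least $1-2\zeta$, the output $g'$ of `Median`$(g,\tau)$ satisfies $\operatorname{err}_t(g',2\tau)\le\zeta$.

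*Proof.* Call a prototype bad if it is inserted or if $|g-\varphi_t|>\tau$ there. By (2), except with probability $\zeta$, the number of bad prototypes is at most $2Mp/100+\ell/4<\ell/2$. Since $\kappa\le p/2$, Lemma A.1 gives $\mu(F)\le\zeta$, except with probability $\zeta$.

For $x\notin F$, the $\ell$ nearest prototypes lie in $N(x)$. More than half of them are not bad, and their values are within $2\tau$ of $\varphi_t(x)$. The same is then true of the median. ∎

### A.3 A run with the right parameters

From now on, $c$ denotes constants that depend only on the parameters of Assumption 1. Put $n'=n/\ell^{11}$ and $w'=w/\ell^{11}$. With either choice of $\Gamma$ in the theorem, let

$$\epsilon_*=\Phi(n',w',m)+\Gamma .$$

It suffices to prove that $\mathcal E(\hat f)\le c\,\epsilon_*\log(2+1/\epsilon_*)$. Indeed, $\Phi(n',w',m)\le\ell^{11(1+s)}\Phi$ and $\Phi\ge n^{-(1+\beta)/2}$, and the function $x\log(2+1/x)$ is increasing and subadditive.

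We may suppose that $\epsilon_*$ is smaller than any prescribed constant, since the bound is otherwise trivial. Then $n$, $G$ and $\ell$ exceed any prescribed constant. We use this below to absorb constants into powers of $\ell$.

**Rounding.** Round $s$ and $L$ up, and $\beta$ down, to the grid. Assumption 1 remains true. Each exponent in $\epsilon_*$ is multiplied by at least $1-c/G$. The rounded quantity $\epsilon$ therefore satisfies

$$\epsilon\le6\,\epsilon_*^{1-c/G}\le c\,\epsilon_*,$$

because $\log(1/\epsilon_*)\le cG$. From now on, $s,\beta,L$ denote the rounded values.

Let $\Delta=\epsilon^{1/(1+\beta)}$. Then $\Delta\ge n^{-1/2}$ and $\xi,\zeta\le\epsilon$. The definition of $\epsilon$ also gives

$$
n'\ge\Delta^{-(2+s-\beta)},\qquad w'\ge\Delta^{-(2+s)},\qquad \frac m{n'}\le\epsilon^{1-\frac{\beta}{1+s}},\qquad \frac m{w'}\le\epsilon. \tag{5}
$$

**Lemma A.4.** There are $J_0,J$ such that, with probability at least $1-4\ell\zeta$, the run $(s,\beta,L,J_0,J)$ stays within its allowances and returns a classifier $f_0$ with $\mathcal E(f_0)\le c\,\epsilon\log(1/\epsilon)$.

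*Proof.* **Step 1: parameters.** Let $J$ be the largest integer with $t_J\ge32\cdot8^IL\Delta$. Then $1\le J\le\min\{G,\log_2(1/\epsilon)\}$. Let $J_0$ be the number of levels $j\in\{1,\dots,J\}$ with $t_j^{1+s}\ge A\epsilon$. The constant $A$ is fixed in Step 3.

Every tolerance used in the run satisfies $\tau\ge2L\Delta$, so $p_\tau\ge2\Delta^s$. Hence $M_\tau\le9\ell\min(n^{s/2},w')$, and the size condition of Lemma A.2 holds.

With the first choice of $\Gamma$, we have $\kappa\le\Delta^s\le p_\tau/2$, so $\chi=0$. With the second, $\chi\le2b_d\kappa\le2\epsilon$. In both cases $\chi\le2\epsilon$.

Let $t=t_j$. We have $W_j\ge\ell^4\min(w',n't^{-\beta})$. Since $t\ge\Delta$ and $\beta\le s$, (5) gives

$$
W_j\,t^{2+s}\ge\ell^4(t/\Delta)^2,\qquad \frac m{W_j}\le\ell^{-4}\max(\epsilon,t^{1+s}). \tag{6}
$$

The second inequality uses the fact that $\epsilon^{1-\beta/(1+s)}t^\beta$ is a weighted geometric mean of $\epsilon$ and $t^{1+s}$.

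**Step 2: contraction within a level.** Let $E_j=\{|g_j-\varphi_{t_j}|>t_j/8\}$ and $q_j=\mu(E_j)$, with the convention $E_0=\emptyset$. We work on the event that Lemmas A.2 and A.3 succeed at every call.

Fix a level $j$ and a point $x\notin E_{j-1}$. If $x\in U_j$, then $|\varphi(x)|\le2t$. If $x\notin U_j$, then $\operatorname{sgn}(g_{j-1}(x))\varphi(x)\ge5t/4$. Therefore

$$
\mu(U_j)\le C(2t)^\beta+q_{j-1}, \tag{7}
$$

and $g=\varphi_t$ outside $U_j\cup E_{j-1}$ throughout the calls to `Edit`.

Put $\tau_{I+1}=t/16$. Let $z_i$ be the mass of $\{x\in U_j:|g-\varphi_t|>\tau_{i+1}\}$ after $i$ calls, so that $z_0\le\mu(U_j)$. In call $i$, Lemma A.2 applies with $q\le z_{i-1}+q_{j-1}$. By (6),

$$
\frac{144\,\ell^2}{W_j\,p_{\tau_i}\tau_i^2}\le\theta:=\frac1\ell\Big(\frac\Delta t\Big)^2\le\frac18 .
$$

Using (6) again, together with $p_{\tau_i}\le t^s$, we get

$$
z_i\le\theta z_{i-1}+\frac{q_{j-1}}8+\frac{c_1\epsilon}t+\frac{2t^s}\ell ,
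$$

where $c_1$ depends only on $s$ and $L$.

Since $2I\ge1+\beta$, we have $\theta^I\le\ell^{-1}(\Delta/t)^{1+\beta}$. By (7), $\theta^Iz_0\le\epsilon/t+q_{j-1}/4$. Summing the recursion and adding the error outside $U_j$, we find that after the $I$ calls

$$
\operatorname{err}_t(g,t/16)\le\frac32\,q_{j-1}+\frac{c_2\epsilon}t+\frac{4t^s}\ell,\qquad c_2=2c_1+1. \tag{8}
$$

**Step 3: the levels $j\le J_0$.** Take $A=200(4+2c_2)(16L)^s$. We show by induction that $q_j\le\zeta$.

At these levels $\epsilon/t\le t^s/A$. If $q_{j-1}\le\zeta\le\epsilon$, then (8) gives

$$
\xi+2\operatorname{err}_t(g,t/16)\le\Big(\frac{4+2c_2}A+\frac8\ell\Big)t^s\le\frac{p_{t/16}}{100}.
$$

Lemma A.3 now yields $q_j\le\zeta$.

**Step 4: the levels $j>J_0$.** Here $t^s<A\epsilon/t$, so $4t^s/\ell\le\epsilon/t$. Multiplying (8) by $t_j$ gives

$$t_jq_j\le\tfrac34\,t_{j-1}q_{j-1}+(c_2+1)\epsilon .$$

Consequently, at every level,

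$$
t_jq_j\le4(c_2+1)\epsilon. \tag{9}
$$

**Step 5: allowances.** The run makes at most $J(I+1)\le\ell$ calls. Each uses at most $M_\tau+W_j\le2\ell^4w'$ pool points, so the pool allowance is respected.

By (7), by (9) at level $j-1$, and since $\epsilon\le t^{1+\beta}$, we have $\tilde P_X(U_j)\le ct^\beta$. A call to `Edit` at level $j$ therefore needs at most $c\ell^4n'$ labels on average. By (2), it needs at most $\ell^5n'$, except with probability $\zeta$.

This bound uses only the earlier levels. By induction, the run is never stopped, and it requests at most $\ell^6n'\le n/\ell^4$ labels. Each call fails with probability at most $4\zeta$, which gives the stated total.

**Step 6: excess risk.** Let $\max(J_0,1)\le j\le J$, and let $x\notin E_j$ satisfy $|\varphi(x)|>t_j$. Then $\operatorname{sgn}(\varphi(x))\,g_j(x)\ge7t_j/8$. No call to `Median` occurs after level $j$. So $x$ belongs to no later set $U_k$, its sign is never changed, and it is classified correctly.

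Splitting the risk according to the size of $|\varphi|$ and using (9), we obtain

$$
\mathcal E(f_0)\le\zeta+\sum_{j=J_0+1}^J4t_jq_j+2Ct_J^{1+\beta}\le cJ\epsilon. \qquad\blacksquare
$$

### A.4 The tournament

**Lemma A.5.** If $\mathcal E(f')\ge2\mathcal E(f)+8\epsilon$, then $f$ wins `Duel`$(f,f')$ with probability at least $1-2\zeta$.

*Proof.* Write $\mathcal E(f')=u^{1+\beta}$, so that $\Delta\le u\le1$. Let $D=\{f\ne f'\}$ and $\pi=\tilde P_X(D)$. At each point of $D$, one of the two classifiers differs from $f^*$. By (M),

$$
\pi\le Cu^\beta+\frac{\mathcal E(f)+\mathcal E(f')}{2u}+\xi\le(C+2)u^\beta .
$$

Under $\tilde P$, the error of $f'$ exceeds that of $f$ by at least $u^{1+\beta}/2-2\xi\ge u^{1+\beta}/4$.

Give a pair with $X\in D$ the score $+1$ if $Y=f(X)$, and $-1$ otherwise. Conditionally on $X\in D$, the mean score is at least $b=u^{1+\beta}/(4\pi)$. In particular $u/c\le b\le1$.

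Let $k_0=\min(n_1,w_1\pi/2)$. Since $n_1\ge\ell^2n'$ and $w_1\ge\ell^2w'$,

$$
k_0b^2\ge\frac{\ell^2}c\min(n'u^2,w'u^{2+\beta})\ge\ell,\qquad
k_0b\ge\frac{\ell^2}c\min(n'u,w'u^{1+\beta})\ge4m .
$$

Here we used (5), $\beta\le s$ and $m/n'\le\Delta$. The last inequality holds because $(1+s-\beta)(1+\beta)\ge1+s$.

By (2), the number $k$ of requests is at least $k_0$, except with probability $\zeta$. Condition on which points fall in $D$. By Hoeffding's inequality, the true scores sum to more than $kb/2$, except with probability $e^{-kb^2/8}\le\zeta$. The lies lower this sum by at most $2m\le kb/2$, so $f$ wins. ∎

*Proof of Theorem 7.1.* Lemma A.4 and all applications of Lemma A.5 hold together, except with probability at most

$$(4\ell+\ell^8)\zeta\le e^{-\sqrt\ell}\le\delta .$$

Suppose that $\hat f\neq f_0$. Then $\hat f$ beats $f_0$, or it beats an output that beats $f_0$. Otherwise $f_0$ would beat $\hat f$ and everything that $\hat f$ beats, and would have more wins.

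By Lemma A.5, the excess risk of a winner is at most twice that of the loser plus $8\epsilon$. Applying this twice gives

$$\mathcal E(\hat f)\le4\mathcal E(f_0)+24\epsilon\le c\,\epsilon_*\log(2+1/\epsilon_*). \qquad\blacksquare$$

## Appendix B. Proof of Theorem 7.2

The symbols $\asymp$, $\lesssim$ and $\gtrsim$ hide constants that depend on $s$ and $\beta$. In the Gaussian case they also depend on $d$.

### B.1 Two families of distributions

For every small $t$, we construct a marginal $\mu$, disjoint sets $S_1,\dots,S_K$, and distributions $P_\sigma$ with marginal $\mu$, indexed by $\sigma\in\{\pm1\}^K$. They satisfy (S) with $L=1$, (M), and the following properties.

- **(F1)** $K\asymp t^{\beta-s}$ and $\mu(S_k)\asymp t^s$.
- **(F2)** Outside $\bigcup_kS_k$, the function $\varphi_\sigma$ does not depend on $\sigma$. On $S_k$ it depends only on $\sigma_k$, and $|\varphi_\sigma|\le t$.
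- **(F3)** There is $S_k'\subset S_k$, with $\mu(S'_k)\asymp t^s$, on which $\sigma_k\varphi_\sigma\ge t/2$.

**On a line.** Let $t\le1/32$, $p=(4t)^s$ and $K=\lceil(4t)^{\beta-s}/8\rceil$.

- For $k=1,\dots,K$, put an atom of mass $p$ at $-k$, with $\varphi_\sigma(-k)=\sigma_kt$. Set $S_k=S_k'=\{-k\}$.
- Put an atom of mass $p$ at $0$.
- Spread the remaining mass uniformly on $(0,1]$.
- For $x\in[0,1]$, set $\varphi_\sigma(x)=t+\frac14\mu((0,x])^{1/s}$.

To check (S), take $x\ne x'$ in the support. Let $z$ be the mass of the part of $(0,1]$ lying between them. The ball $B(x,|x-x'|)$ has mass at least $z$.

If both points lie in $[0,1]$, the values of $\varphi_\sigma$ differ by at most $\frac14z^{1/s}$. Otherwise they differ by at most $\frac14z^{1/s}+2t=\frac14z^{1/s}+\frac12p^{1/s}$. In that case the ball also contains an atom, either $x$ itself or $0$. This proves (S).

The set $\{|\varphi_\sigma|\le v\}$ is null for $v<t$. For $t\le v\le\frac14$, its mass is at most $(K+1)p+(4v)^s\le5(4v)^\beta$. For $v>\frac14$ the last bound is trivial. So (M) holds with $C=5\cdot4^\beta$.

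**With a Gaussian marginal.** Let $\mu=\mathcal N(0,I_d)$ and $s=d/\alpha$, with $\alpha\le1$ and $\alpha\beta\le1$. Fix a small constant $a\le\frac14$, and let $t$ be small enough that $h=(t/a)^{1/\alpha}\le\frac14$.

Let $k_0=\lceil t^{\beta/d}/(4h)\rceil$ and $H=[0,4hk_0]^d$. The side of $H$ is of order $t^{\beta/d}$ and is at most $2$. Divide $H$ into $K=k_0^d$ cubes of side $4h$, with centers $z_k$. Set $S_k=B(z_k,2h)$ and $S_k'=B(z_k,h/2)$. Define

$$
\varphi_\sigma(x)=\begin{cases}t\operatorname{sgn}(r-1)\,|r-1|^\alpha&\text{if }x\in S_k\text{ and }\sigma_k=-1,\text{ where }r=|x-z_k|/h,\\[2pt] t+a\min(\operatorname{dist}(x,H),1)^\alpha&\text{otherwise.}\end{cases}
$$

Properties (F1)–(F3) hold. The function $\varphi_\sigma$ is constant outside $[-1,3]^d$, and

$$|\varphi_\sigma(x)-\varphi_\sigma(x')|\le5a\min(|x-x'|,1)^\alpha .$$

Suppose that $x$ or $x'$ lies in $[-1,3]^d$. Then $B(x,|x-x'|)$ contains a ball of radius $\frac12\min(|x-x'|,1)$ whose center is within $\frac12$ of that point. Its Gaussian mass is at least $c_d\min(|x-x'|,1)^d$, where $c_d>0$ depends only on $d$. Hence (S) holds with $L=1$ if $5a\le c_d^{\alpha/d}$.

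It remains to check (M). For $v<t$, the set $\{|\varphi_\sigma|\le v\}$ is a union of at most $K$ shells. Its volume is

$$\lesssim Kh^d(v/t)^{1/\alpha}\lesssim t^\beta(v/t)^\beta=v^\beta ,$$

where we used $\alpha\beta\le1$. For $t\le v<a$, the set lies within $(v/a)^{1/\alpha}$ of $H$, so its volume is $\lesssim t^\beta+v^{s}\lesssim v^\beta$. For $v\ge a$, it suffices that $C\ge a^{-\beta}$. Since the Gaussian density is at most $1$, (M) holds for $C$ large enough.

### B.2 Proof of parts 1 and 3

We bound $\mathcal R$ from below by each term separately, using either family. Terms equal to zero need no argument. A *transcript* consists of the unlabeled pool, the learner's randomness and the answers.

Suppose that $\sigma$ and $\sigma'$ differ in $k$ coordinates. By (F3), the excess risks of any classifier under $P_\sigma$ and $P_{\sigma'}$, restricted to the corresponding sets, have sum $\gtrsim kt^{1+s}$. If the two transcripts are at total variation distance $v$, the two expected risks therefore have sum

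$$
\gtrsim(1-v)\,k\,t^{1+s}. \tag{10}
$$

**The first two terms of $\Phi$.** This is the usual hypercube argument [6, 7], with no corruption. Let $N_k$ be the number of requests in $S_k$. By the chain rule and (F2), flipping $\sigma_k$ gives a Kullback–Leibler divergence $\lesssim t^2\,\mathbb E_\sigma N_k$ between transcripts.

We have $\sum_kN_k\le n$ and $\mathbb E_\sigma N_k\le w\mu(S_k)$. The average divergence over $k$ and $\sigma$ is thus

$$\lesssim\min(nt^{2+s-\beta},\,wt^{2+s}).$$

Take $t$ to be a small multiple of $\max(n^{-1/(2+s-\beta)},w^{-1/(2+s)})$. By Pinsker's and Jensen's inequalities, the average total variation is at most $\frac12$. Summing (10) over the coordinates and averaging over $\sigma$ gives $\mathcal R\gtrsim Kt^{1+s}\asymp t^{1+\beta}$.

**An imitating oracle.** Write $\mathbf 1=(1,\dots,1)$, and let the true distribution be $P_{\sigma'}$. Let $S$ be the union of the sets $S_k$ with $\sigma'_k=-1$.

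Given a requested pair $(X,Y)$, the oracle can draw a label $Y^\circ$ whose conditional law given $X$ is that of $P_{\mathbf 1}$, with

$$\Pr(Y^\circ\ne Y\mid X)\le2t\,\mathbf 1_S(X).$$

It answers $Y^\circ$ until it has lied $m$ times, and tells the truth afterwards. This oracle is $m$-lying.

Without the cap, the transcript would have exactly the law produced by $P_{\mathbf 1}$ and a truthful oracle. Each request concerns a new index, so the expected number of lies would be at most $2t\,\mathbb E_{\mathbf 1}N(S)$, where $N(S)$ counts the requests in $S$. If this is at most $m/2$, Markov's inequality shows that the cap matters with probability at most $\frac12$. Then (10) applies with $v\le\frac12$.

**The third term.** Choose $k$ with $\mathbb E_{\mathbf 1}N_k\le n/K$, and let $\sigma'$ differ from $\mathbf 1$ only at $k$. Then $2t\,\mathbb E_{\mathbf 1}N(S)\lesssim nt^{1+s-\beta}$. Take $t$ to be a small multiple of $(m/n)^{1/(1+s-\beta)}$. This gives

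$$\mathcal R\gtrsim t^{1+s}\asymp(m/n)^{\frac{1+s}{1+s-\beta}} .$$

**The fourth term.** Take $\sigma'=-\mathbf 1$. Then $2t\,\mathbb E_{\mathbf 1}N(S)\le2tw\mu(S)\lesssim wt^{1+\beta}$. With $t^{1+\beta}$ a small multiple of $m/w$, we get $\mathcal R\gtrsim Kt^{1+s}\asymp m/w$.

**The terms $\nu$ and $\kappa$.** We use the standard two-point argument for contamination [21]. The total variation distance $v$ between $P_{\mathbf 1}$ and $P_{-\mathbf 1}$ satisfies $v\lesssim t^{1+\beta}$.

- If $v\le\nu$, then $(P_{\mathbf 1}\vee P_{-\mathbf 1})/(1+v)$ is a $(\nu,0)$-contamination of both.
- If $v\le\kappa$, then $(P_{\mathbf 1}\wedge P_{-\mathbf 1})/(1-v)$ is a $(0,\kappa)$-contamination of both.

In either case the two transcripts have the same law. Take $t^{1+\beta}$ to be a small multiple of $\max(\nu,\kappa)$. Then (10) gives $\mathcal R\gtrsim\nu+\kappa$. ∎

### B.3 Proof of part 2

In view of part 1, it remains to prove that $\mathcal R\gtrsim\kappa^{(1+\beta)/s}$ for $\kappa>0$. Set

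$$
K=2n,\qquad t=\min\Big\{\frac1{32},\frac14\Big(\frac\kappa2\Big)^{1/s}\Big\},\qquad p=(4t)^s,\qquad u=\frac{(4t)^\beta}8 .
$$

For $\sigma\in\{\pm1\}^K$, define $P_\sigma$ on $\mathbb R\times\mathbb R^K$ as follows, where $e_k$ is the $k$-th basis vector.

- Each point $x_k=(-1,e_k)$ has mass $u/K$, and $\varphi_\sigma(x_k)=\sigma_kt$.
- The two hubs $z_\pm=(-1,\pm\sigma/K)$ have mass $p$ each, and $\varphi_\sigma(z_\pm)=\pm t$.
- The origin has mass $p$. The remaining mass is uniform on $(0,1]\times\{0\}$. On this segment and at the origin, $\varphi_\sigma$ is defined as in the construction on a line.

The squared distance from $x_k$ to $z_{\sigma_k}$ is $1-1/K$. Every other point of the support, except $x_k$ itself, is at distance more than $1$ from $x_k$. The function $\varphi_\sigma$ takes the same value at $x_k$ and $z_{\sigma_k}$, so (S) is trivial for the ordered pair $(x_k,z_{\sigma_k})$.

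Consider any other ordered pair of distinct support points $(x,x')$, not both on the segment. The ball $B(x,|x-x'|)$ contains an atom of mass $p$:

- the hub $z_{\sigma_k}$, if $x=x_k$;
- the point $x$ itself, if $x$ is a hub or the origin;
- the origin, if $x$ lies elsewhere on the segment.

If one of the two points is $(y,0)$ with $y\in[0,1]$, the ball also contains $(0,y)\times\{0\}$. The computation made on the line now proves (S) with $L=1$.

For $t\le v\le\frac14$, the mass of $\{|\varphi_\sigma|\le v\}$ is at most $u+3p+(4v)^s\le5(4v)^\beta$. So (M) holds as before.

Let $\tilde P$ be $P_\sigma$ conditioned on avoiding the two hubs. Since $2p\le\kappa$, this is a $(0,\kappa)$-contamination of $P_\sigma$. Its marginal does not depend on $\sigma$.

Draw $\sigma$ uniformly and let the oracle be truthful. At least $K/2$ of the points $x_k$ receive no request. Given the transcript, their signs are still uniform, so each is misclassified with probability $\frac12$. Therefore

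$$
\mathcal R\ge\frac K2\cdot\frac12\cdot2t\cdot\frac uK=\frac{tu}2\gtrsim\kappa^{(1+\beta)/s}.
$$

This construction and the one on a line embed isometrically in every space listed in part 2. ∎
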